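# IMPORTANCE SAMPLING FOR INDICATOR MARKOV CHAINS WITH CONCAVE, GRANULAR CONTAGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that at least $\mu n$ components of an interacting Markov chain on $\{0,1\}^n$ fail by a given horizon, for fixed $\mu\in(0,1)$. The failure rates are bounded above and below, and they are smooth, nondecreasing and concave in the state. Total exposures are bounded by an arbitrary constant $K$, and individual exposures by a small constant that depends only on $K$ and $\mu$. For every such network we give an unbiased estimator with bounded relative error and polynomial cost. Neither concavity nor the smallness of individual exposures can be dropped. For every smooth, nondecreasing response function that is not concave, there is a $K$ for which approximating the probability within an exponential factor is NP-hard, however small the individual exposures are.

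## 1 INTRODUCTION

In an indicator Markov chain $M=(M^1,\dots,M^n)$, each component starts at 0 and jumps at most once, to 1, at a rate that depends on time and on the other components. The components may be firms that default, parts that fail, or individuals who become infected. Let $C_T=\sum_iM_T^i$. For $\mu\in(0,1)$, the quantity of interest is

$$y_n=\mathbb P(\xi_n),\qquad \xi_n=\{C_T\ge k\},\qquad k=\lceil\mu n\rceil. \tag{1}$$

Giesecke and Shkolnik (2010) sought an efficient importance sampling (IS) estimator of $y_n$ that needs no model-specific analysis. Their test case, taken from Giesecke et al. (2010), gives a surviving firm $i$ the default rate

$$a_i(t)+\sum_{j}\beta_{ij}M_t^j,\qquad \beta_{ij}\ge0, \tag{2}$$

where the exposure matrix $\beta$ has no particular structure. Their efficiency theorem requires the largest and the smallest total transition rate of $M$ to give asymptotically the same Poisson decay exponent. This fails for (2) when $T$ is fixed and the individual rates are of order one. The total rate is then of order $n$ at the start and of order one when a single firm remains.

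Later work includes particle and resampling methods (Carmona and Crépey 2010; Deng, Giesecke, and Lai 2012). It also includes IS schemes built from Hamilton–Jacobi equations, for pools of homogeneous groups (Djehiche, Hult, and Nyquist 2016) and for exchangeable diffusions (Bezemek and Heldman 2022). For general networks, Sun, Moody, and Barthel (2026) propose a Markov chain on trajectories and assess it numerically. We know of no polynomial bound on the cost of estimating $y_n$ in (2) that allows both a general network and strong contagion.

Theorem 1 gives such a bound for nondecreasing, concave rates, a class that includes (2). The rates must be bounded above and below, and the total exposures must be bounded, but these bounds are arbitrary. The only smallness assumption is *granularity*: each individual exposure is below a constant that depends on these bounds and on $\mu$, but not on $n$. For instance, the theorem covers (2) with $\beta_{ij}=b/\Delta$ on the edges of any $\Delta$-regular graph, for any $b$, once $\Delta$ exceeds such a constant. The estimator has bounded relative error, uses $O(n^2\log n)$ single-component updates for fixed $T$, and accesses the model only through its rates.

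Theorem 2 shows that concavity is the dividing line. Suppose the rates are multiples of a fixed nondecreasing function $\varphi$ of the exposure to failed components. If $\varphi$ is not concave, the problem is NP-hard even on arbitrarily granular networks. For every nonconstant $\varphi$, including the linear one, the granularity threshold must shrink as the other bounds grow, unless NP-hard problems have polynomial-time randomized algorithms.

The estimator is an instance of annealed importance sampling (Jarzynski 1997; Neal 2001), and our contribution is its analysis. The main step is a matrix maximum principle for the backward equation. It is inspired by trickle-down arguments (Oppenheim 2018; Anari, Koehler, and Vuong 2024). Off its diagonal, our matrix is a rescaling of the pairwise dependency matrix of Chen et al. (2025). They bound that matrix for explicitly given weights, whereas our weights are the unknown solution of $2^n$ differential equations. The passage from this bound to a variance inequality follows the semigroup method of Bakry and Émery (1985).

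Our conventions are as follows. We choose the time unit so that $T\in(0,1]$. We identify a state $B\in\{0,1\}^n$ with its set of failed components and write $B+i$ for $B\cup\{i\}$. Component $i$ has transition rate $(1-B^i)\lambda_i(t,B)$. Here $\lambda_i(t,x)$ is defined for $x\in[0,1]^n$, is continuous in $t$, and is three times continuously differentiable in $x$. In running-time bounds, unit cost is charged for an elementary real operation, a uniform random number, and an evaluation of a rate or of its integral over a time interval. The notation $x\lesssim y$ means $x\le cy$ with $c$ depending only on $\mu$ and on the constant $K$ below. Vector norms are Euclidean and $\|\cdot\|$ is the operator norm.

## 2 RARE EVENT REGIME

### 2.1 Conditions on the Rates

**Condition 1** (bounded rates and exposures). There are a constant $K\ge1$ and a nonnegative matrix $\beta$, with all row and column sums at most $K$, such that

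$$K^{-1}\le\lambda_i\le K,\qquad |\partial_{j_1}\cdots\partial_{j_r}\lambda_i|\le K\beta_{ij_1}\cdots\beta_{ij_r}\quad(r=1,2,3). \tag{3}$$

**Condition 2** (granularity). Every entry of $\beta$ is at most $\delta$.

**Condition 3** (concave contagion). Each $\lambda_i(t,\cdot)$ is concave on $[0,1]^n$ and nondecreasing in every coordinate.

Under Condition 1, $C_T$ is stochastically dominated by a binomial variable with parameters $n$ and $1-e^{-KT}$. Hence $y_n$ decays exponentially in $n$ when $\mu>1-e^{-KT}$. It also tends to zero for fixed $n$ as $T\to0$, which is the regime of highly reliable components. Our bound on the relative error is uniform over both regimes.

### 2.2 Path Likelihood

A path is described by its transition times $\tau\in\mathbb T^n$, where $\mathbb T=[0,T]\cup\{\infty\}$ and $\tau_i=\infty$ means that component $i$ survives. Let $\nu_\theta$ be $e^\theta$ times Lebesgue measure on $[0,T]$, plus a unit mass at $\infty$. The density of $\tau$ with respect to $\nu_0^{\otimes n}$ is

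$$L(\tau)=\prod_{i=1}^n\lambda_i(\tau_i,M_{\tau_i-})^{\mathbf 1(\tau_i\le T)}\exp\Big(-\int_0^{\tau_i\wedge T}\lambda_i(t,M_t)\,dt\Big). \tag{4}$$

The chain started from a state $B$ at time $t$ has a density of the same form. Put $R=K^2\exp(K+K^2+K^3)$.

**Lemma 1.** *Under Condition 1, changing one coordinate $\tau_j$ changes $L$ by a factor of at most $R$. For $j\notin B$, the densities of the chains started at time $t$ from $B$ and from $B+j$ also agree within a factor $R$, when evaluated at the same $(\tau_i)_{i\notin B+j}$ and at any $\tau_j$.*

*Proof.* The factor belonging to $j$ lies in $[e^{-K}/K,K]$, and equals 1 when it is absent. By (3), the logarithm of the factor belonging to $i\neq j$ changes by at most $(K^2+K)\beta_{ij}$. Sum over $i$. ∎

## 3 IMPORTANCE SAMPLING

### 3.1 Measure Change

Define

$$\Phi(\theta)=\mathbb E\,e^{\theta C_T},\qquad \frac{d\mathbb Q_\theta}{d\mathbb P}=\frac{e^{\theta C_T}}{\Phi(\theta)},\qquad \chi(\theta)=e^{-\theta k}\Phi(\theta).$$

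We write $\mathbb E_\theta$ for expectation under $\mathbb Q_\theta$. This measure has density $L/\Phi(\theta)$ with respect to $\nu_\theta^{\otimes n}$, and

$$y_n=\chi(\theta)\,\mathbb E_\theta\, g_\theta,\qquad g_\theta=e^{-\theta(C_T-k)}\mathbf 1(\xi_n). \tag{5}$$

We use only the range

$$0\le\theta\le\Theta:=\log\frac{2R}{(1-\mu)T},$$

and we write $z=e^\theta$. On this range $0\le g_\theta\le1$ and $zT\lesssim1$. Note that $1\le\Theta\lesssim\log(2/T)$. By Lemma 1, $\mathbb Q_\Theta(\tau_j=\infty)\le R/(e^\Theta T)=(1-\mu)/2$. Markov's inequality for $n-C_T$ gives

$$\mathbb Q_\Theta(\xi_n)\ge1/2. \tag{6}$$

Let

$$h(t,B)=\mathbb E[z^{C_T}\mid M_t=B],\qquad \rho_i(t,B)=\frac{h(t,B+i)}{h(t,B)}.$$

Under $\mathbb Q_\theta$, the process $M$ is the Doob transform of the original chain by $h$. It is therefore an indicator Markov chain with rates

$$q^i(t,B)=(1-B^i)\,\lambda_i(t,B)\,\rho_i(t,B). \tag{7}$$

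These rates are used only in the analysis.

**Lemma 2.** *Under Conditions 1 and 3, $1\le\rho_i\lesssim z$ for all $i$, and $\rho_i\gtrsim z$ for $i\notin B$.*

*Proof.* The rates are nondecreasing in the state, so the chains started from $B+i$ and from $B$ can be coupled with the first always containing the second. Thus $\rho_i\ge1$, with equality if $i\in B$. For $i\notin B$, integrating the second comparison in Lemma 1 shows that $h(t,B)$ is within a factor $R$ of $(1+z(T-t))\,h(t,B+i)/z$. Now use $zT\lesssim1$. ∎

### 3.2 IS Algorithm

An *update at level $\theta$* picks $j$ uniformly at random and forms $\tau'$ by redrawing $\tau_j$ from $\nu_\theta/(1+zT)$. It accepts $\tau'$ with probability $\frac12\min\{1,L(\tau')/L(\tau)\}$. Its kernel $P_\theta$ is lazy and reversible with respect to $\mathbb Q_\theta$. By (4), an update costs $O(n^2)$ operations.

Let $\theta_r=r/n$. Given integers $m\ge1$ and $r\in[0,n\Theta]$, one trial consists of the following steps.

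- Draw $\tau^0$ from $\mathbb P$, for example by thinning.
- For $s=1,\dots,r$, obtain $\tau^s$ from $\tau^{s-1}$ by $m$ updates at level $\theta_s$. Set $W_r=\exp\big(n^{-1}\sum_{s<r}C_T(\tau^s)\big)$.
- Starting from $\tau^r$, make $n^2$ further updates at level $\theta_r$. Let $\bar g$ be the average of $g_{\theta_r}$ over the $n^2$ resulting paths.
- Return $Y_n=e^{-\theta_rk}\,W_r\,\bar g$.

Since $P_\theta$ preserves $\mathbb Q_\theta$, induction on $r$ gives $\mathbb E[W_rf(\tau^r)]=\Phi(\theta_r)\mathbb E_{\theta_r}f$ for bounded $f$. By (5), $Y_n$ is unbiased for every $m$ and $r$.

We call $r$ *admissible* if $\chi(\theta_r)\le4\min_{0\le s\le n\Theta}\chi(\theta_s)$.

## 4 BOUNDED RELATIVE ERROR

An unbiased estimator has *bounded relative error* if $\mathbb EY_n^2/y_n^2$ is bounded. This implies logarithmic efficiency whenever $y_n\to0$.

**Theorem 1.** *For every $K\ge1$ and $\mu\in(0,1)$ there are $\delta_0>0$ and $c_0<\infty$ with the following property. Let $n\ge1$ and $T\in(0,1]$, and suppose that Conditions 1–3 hold with $\delta\le\delta_0$. Take $m=\lceil c_0n\log(2n\Theta)\rceil$, so that a trial uses $O(n^2\Theta\log(2n\Theta))$ updates. Then:*

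*(a) The Chernoff bound is sharp up to a factor of order $n$:*
$$y_n\le\min_{0\le r\le n\Theta}\chi(\theta_r)\le c_0\,n\,y_n .$$

*(b) For every admissible $r$, we have $\mathbb EY_n^2\le c_0\,y_n^2$.*

*(c) Let $\varepsilon,\eta\in(0,1/2)$. With probability at least $1-\eta$, an admissible $r$ is found from $O(\log(n\Theta/\eta))$ pilot trials. A further $O(\varepsilon^{-2}\log(1/\eta))$ trials give $y_n$ to relative accuracy $\varepsilon$, with overall probability at least $1-2\eta$.*

*All implied constants depend only on $K$ and $\mu$.*

In §4.1 we bound the interaction between components under $\mathbb Q_\theta$ in operator norm. In §4.2 we turn this bound into a variance inequality for the transition times. The theorem follows in §4.3.

### 4.1 A Matrix Maximum Principle

Let $\rho_{ij}=h(t,B+i+j)/h(t,B)$, and define $\rho_{ijl}$ in the same way. Indices may repeat or belong to $B$; for example, $\rho_{ii}=\rho_i$. Define the symmetric matrix $G=G(t,B)$ by

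$$G_{ij}=\rho_{ij}-\rho_i\rho_j .$$

Its rows and columns indexed by $B$ vanish.

The matrix $G$ obeys an equation of Riccati type. The quadratic term of this equation pushes negative eigenvalues back toward zero, but it can make positive eigenvalues blow up. We show that concavity and granularity keep the positive eigenvalues small.

**Lemma 3.** *There is $\delta_0=\delta_0(K,\mu)\in(0,1]$ such that, under Conditions 1–3 with $\delta\le\delta_0$, we have $\|G(t,B)\|\lesssim z^2$ for all $t$, $B$ and $\theta\in[0,\Theta]$.*

*Proof.* A dot denotes $-\partial_t$. A superscript $i$ on $G$ or $\rho$ denotes evaluation at $B+i$. Other quantities are evaluated at $B$.

*Step 1: the equation for $G$.* Put

$$d_{li}=\lambda_l(B+i)-\lambda_l(B),\qquad e_{lij}=\lambda_l(B+i+j)-\lambda_l(B)-d_{li}-d_{lj}.$$

Then $0\le d_{li}\le K\beta_{li}$ and $e_{lii}=-d_{li}$, while $|e_{lij}|\le K\beta_{li}\beta_{lj}$ for $i\ne j$. The backward equation $\dot h(B)=\sum_l\lambda_l(B)\,(h(B+l)-h(B))$ gives

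$$\dot\rho_i=\sum_l\lambda_lG_{il}+\sum_ld_{li}(\rho_{il}-\rho_i),$$

$$\dot\rho_{ij}=\sum_l\lambda_l(\rho_{ijl}-\rho_{ij}\rho_l)+\sum_l(d_{li}+d_{lj}+e_{lij})(\rho_{ijl}-\rho_{ij}).$$

From $\rho_lG^l_{ij}=\rho_{ijl}-\rho_{il}\rho_{jl}/\rho_l$ we obtain two identities:

$$\rho_{ijl}-\rho_{ij}\rho_l-G_{il}\rho_j-\rho_iG_{jl}=\rho_l(G^l_{ij}-G_{ij})+G_{il}G_{jl}/\rho_l, \tag{8}$$

$$\rho_{ijl}-\rho_{ij}-(\rho_{il}-\rho_i)\rho_j=\rho_iG^i_{lj}+(\rho^i_l-1)G_{ij}. \tag{9}$$

Let $d_i$ be the vector $(d_{li})_l$, and set

$$w_i=\sum_ld_{li}(\rho^i_l-1),\qquad F_{ij}=\sum_le_{lij}(\rho_{ijl}-\rho_{ij}).$$

Substitute (8) and (9) into $\dot G_{ij}=\dot\rho_{ij}-\dot\rho_i\rho_j-\rho_i\dot\rho_j$. For every vector $\alpha$, the result is

$$\begin{aligned}\alpha^\top\dot G\alpha={}&\sum_i\rho_i\Big[\lambda_i\,\alpha^\top(G^i-G)\alpha+2\alpha_i\,d_i^\top G^i\alpha\Big]\\&+\sum_i\frac{\lambda_i}{\rho_i}(G\alpha)_i^2+2\sum_iw_i\alpha_i(G\alpha)_i+\alpha^\top F\alpha .\end{aligned} \tag{10}$$

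Let $z^2u(t)$ be the largest eigenvalue of $G(t,B)$, maximized over $B$. Let $z^2v(t)$ be the same quantity for $-G(t,B)$. Both are nonnegative, because $G=0$ when all components have failed. Both are Lipschitz in $t$.

*Step 2: the source term.* We claim that, for $\delta\le1$ and unit vectors $\alpha$,

$$\|F\|\lesssim z^3,\qquad \alpha^\top F\alpha\lesssim z^3\sqrt\delta\,(1+u+v). \tag{11}$$

By Lemma 2, $0\le\rho_{ijl}-\rho_{ij}\lesssim z^3$. The bounds on $e_{lij}$ then show that the symmetric matrix $F$ has absolute row sums $\lesssim z^3$. This proves the first claim.

The rows and columns of $F$ indexed by $B$ vanish. For $i,j\notin B$, put

$$F^0_{ij}=\rho_i\rho_j\sum_l(\rho_l-1)\,\partial_i\partial_j\lambda_l(B).$$

Each $\lambda_l$ is concave and $\rho_l\ge1$, so $F^0$ is negative semidefinite. It therefore suffices to bound $F-F^0$ from above.

On the diagonal, $e_{lii}\le0$ gives $F_{ii}\le0$. Hence $F_{ii}-F^0_{ii}\lesssim z^3\sum_l\beta_{li}^2\lesssim z^3\delta$.

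For $i\ne j$, the bound on third derivatives gives $|e_{lij}-\partial_i\partial_j\lambda_l|\le K\delta\beta_{li}\beta_{lj}$. Identity (9) can be rewritten as

$$\rho_{ijl}-\rho_{ij}-\rho_i\rho_j(\rho_l-1)=\rho_iG^i_{lj}+(\rho_l^i-1)G_{ij}+\rho_jG_{il}.$$

Therefore

$$|F_{ij}-F^0_{ij}|\lesssim\sum_l\beta_{li}\beta_{lj}\big(z^3\delta+z|G^i_{lj}|+z|G_{ij}|+z|G_{il}|\big).$$

Every row of $G$ and of $G^i$ has norm at most $z^2(u+v)$. Every row and column of $\beta$ has norm at most $\sqrt{K\delta}$. Sum over $j\neq i$, applying Cauchy–Schwarz in $j$ to the second and third terms and in $l$ to the fourth. The off-diagonal part of $F-F^0$ thus has absolute row sums $\lesssim z^3\sqrt\delta(1+u+v)$. It is symmetric, so its operator norm obeys the same bound. This proves (11).

*Step 3: the extreme eigenvalues.* Fix a time at which $u$ is differentiable. Choose $B$ and a unit vector $\alpha$ with $G\alpha=z^2u\alpha$. As a function of time, $z^2u-\alpha^\top G\alpha$ is nonnegative and vanishes here, so $z^2\dot u=\alpha^\top\dot G\alpha$.

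The matrices $H_i=z^2uI-G^i$ are positive semidefinite, with norm at most $z^2(u+v)$. The bracket in (10) equals the left side of

$$-\lambda_i\alpha^\top H_i\alpha-2\alpha_id_i^\top H_i\alpha+2z^2u\,\alpha_id_i^\top\alpha\ \le\ \frac{\alpha_i^2}{\lambda_i}\,d_i^\top H_id_i+2z^2u\,\alpha_id_i^\top\alpha, \tag{12}$$

and the inequality follows by completing the square. We have $|d_i|^2\le K^3\delta$ and $\sum_i|\alpha_i||d_i^\top\alpha|\le K^2$. So the first sum in (10) is $\lesssim z^3(\delta(u+v)+u)$.

The vector $G\alpha$ vanishes on $B$, so by Lemma 2 the second sum lies between two positive constant multiples of $|G\alpha|^2/z=z^3u^2$. The third sum is $\lesssim z^3u$, since $0\le w_i\lesssim z$. Together with (11), this gives

$$\dot u\le c_1z\big(u^2+u+\sqrt\delta\,(1+v)\big) \tag{13}$$

almost everywhere, with $c_1=c_1(K,\mu)$.

For $v$, choose $G\alpha=-z^2v\alpha$ and $H_i=z^2vI+G^i$. Then $z^2\dot v=-\alpha^\top\dot G\alpha$. The negative of the bracket in (10) is the left side of (12) with $v$ in place of $u$. The second sum now enters with a minus sign. Using $\|F\|\lesssim z^3$ and enlarging $c_1$, we get, almost everywhere,

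$$\dot v\le z\big(c_1(1+u+v)-v^2/c_1\big). \tag{14}$$

*Step 4: integration.* At $t=T$, the matrix $G$ is diagonal with entries $z-z^2$ or $0$. Thus $u(T)=0$ and $v(T)\le1$. Choose $\bar v\ge2$ with $\bar v^2>c_1^2(2+\bar v)$, and run time backward from $T$. As long as $u\le1$, (14) keeps $v\le\bar v$. Then (13) and Gronwall's inequality give

$$u\le\sqrt\delta\,(1+\bar v)\exp(2c_1zT).$$

Since $zT\le2R/(1-\mu)$, we can choose $\delta_0(K,\mu)$ so that the right side is at most $1/2$. By continuity, $u\le1/2$ and $v\le\bar v$ on all of $[0,T]$. ∎

### 4.2 A Variance Inequality

The next lemma is an Efron–Stein inequality for the transition times of an indicator chain. It needs neither monotonicity nor concavity.

**Lemma 4.** *Let $\kappa\ge1$. Consider an indicator Markov chain with horizon $T\le\kappa$, whose rates $q^i(t,B)$ are continuous in $t$ and lie in $[\kappa^{-1},\kappa]$ for $i\notin B$. Put $J_{ij}=q^i(t,B+j)-q^i(t,B)$ for distinct $i,j\notin B$, and $J_{ij}=0$ otherwise. Suppose that $\|J\|\le\kappa$ for all $t$ and $B$. Then*

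$$\operatorname{Var}f\le c(\kappa)\sum_{j=1}^n\mathbb E(f-f_j)^2$$

*for all bounded measurable functions $f,f_1,\dots,f_n$ of $\tau$ such that $f_j$ does not depend on $\tau_j$.*

*Proof.* By approximation in $L^2$, we may assume that $f$ and the $f_j$ are continuous.

For $\sigma\in\mathbb T^n$, let $B=\{i:\sigma_i<\infty\}$, and let $\sigma^{i,t}$ be $\sigma$ with its $i$th coordinate set to $t$. For a function $a(t,\sigma)$, put $D_ia=a(t,\sigma^{i,t})-a(t,\sigma)$ if $i\notin B$, and $D_ia=0$ otherwise.

Run the chain from $B$ at time $t$, and replace the infinite coordinates of $\sigma$ by the resulting transition times. Let $\hat f(t,\sigma)$ be the expected value of $f$ at the completed vector. Conditioning on the first jump, and inducting on $n-|B|$, shows that $\hat f$ is continuous, is continuously differentiable in $t$, and satisfies

$$-\partial_t\hat f=\sum_iq^iD_i\hat f,\qquad \hat f(T,\cdot)=f. \tag{15}$$

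Below, expectations are taken with $\sigma$ equal to the record of transitions up to time $t$. Dynkin's formula reads $\frac{d}{dt}\mathbb Ea=\mathbb E[\partial_ta+\sum_iq^iD_ia]$. Applied to $\hat f^2$, it gives

$$\operatorname{Var}f=\int_0^T\mathbb E\sum_iq^i(D_i\hat f)^2\,dt. \tag{16}$$

Set $x_j=D_j\hat f_j$. Since $f_j$ ignores $\tau_j$, we have $x_j(T,\cdot)=0$ and $\hat f_j(t,\sigma^{j,t})=\hat f_j(t,\sigma^{j,0})$. We may therefore differentiate $x_j$ by applying (15) at $\sigma^{j,0}$ and at $\sigma$. For distinct $i,j\notin B$,

$$(D_i\hat f_j)(t,\sigma^{j,0})=D_i\hat f_j+D_ix_j,$$

while $D_jx_j=-x_j$. It follows that

$$-\partial_tx_j=\sum_iq^iD_ix_j+\sum_iJ_{ij}\big(D_i\hat f_j+D_ix_j\big).$$

For $S(t)=\mathbb E|x|^2$, Dynkin's formula now gives

$$-S'=\mathbb E\sum_{i,j}\Big[2x_jJ_{ij}D_i\hat f_j+2x_jJ_{ij}D_ix_j-q^i(D_ix_j)^2\Big].$$

By completing the square, the last two terms sum to at most $\kappa\sum_{i,j}x_j^2J_{ij}^2\le\kappa^3|x|^2$.

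To bound the first term, put $o_j=f-f_j$ and $\Gamma=\sum_{i,j}(D_i\hat o_j)^2$. Then

$$D_i\hat f_j=x_i+D_i\hat o_i-D_i\hat o_j .$$

The matrix $J$ and each of its columns have norm at most $\kappa$. So the first term sums to at most $2\kappa|x|^2+4\kappa|x|\sqrt\Gamma$. Hence

$$-S'\le(\kappa^3+4\kappa)S+2\kappa\,\mathbb E\Gamma,\qquad S(T)=0.$$

Applying (16) to each $o_j$ gives $\int_0^T\mathbb E\Gamma\,dt\le\kappa\sum_j\operatorname{Var}o_j$. By Gronwall's inequality,

$$\sup_tS\le2\kappa^2e^{\kappa^4+4\kappa^2}\sum_j\operatorname{Var}o_j .$$

Finally $D_i\hat f=x_i+D_i\hat o_i$, so (16) yields $\operatorname{Var}f\le2\kappa^2\sup_tS+2\sum_j\operatorname{Var}o_j$. ∎

### 4.3 Proof of Theorem 1

For the rates (7) and distinct $i,j\notin B$,

$$J_{ij}=d_{ij}\,\rho_i^j+\lambda_iG_{ij}/\rho_j .$$

The first term is bounded entrywise by a constant multiple of $z\beta_{ij}$. Removing the diagonal of $G$ at most doubles its norm. Lemmas 2 and 3 therefore give $\|J\|\lesssim z$ and $z\lesssim q^i\lesssim z$ for $i\notin B$. After the time change $t\mapsto zt$, Lemma 4 applies with $\kappa\lesssim1$. For all $\theta\in[0,\Theta]$ we obtain

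$$\operatorname{Var}_\theta f\lesssim\sum_j\mathbb E_\theta(f-f_j)^2. \tag{17}$$

*Part (a).* The lower bound follows from (5). If $y_n\ge1/2$, the upper bound holds with $r=0$. Otherwise, (6) and continuity give a $\theta\in[0,\Theta]$ with $\mathbb Q_\theta(\xi_n)=1/2$. Apply (17) with $f=\mathbf 1(C_T\ge k)$ and $f_j=\mathbf 1(C_T-M_T^j\ge k)$. Since $f-f_j=\mathbf 1(C_T=k,\,M_T^j=1)$,

$$\tfrac14\lesssim k\,\mathbb Q_\theta(C_T=k)\le n\,y_n/\chi(\theta).$$

As $|(\log\chi)'|\le n$, rounding $\theta$ down to a multiple of $1/n$ changes $\chi$ by at most a factor $e$. This proves (a).

*Part (b).* Let $f_j$ be the average of $f$ over the proposal for $\tau_j$. Every proposal is accepted with probability at least $1/(2R)$. By Jensen's inequality, the Dirichlet form of $P_\theta$ at $f$ is at least $(4Rn)^{-1}\sum_j\mathbb E_\theta(f-f_j)^2$. By (17), $P_\theta$ has spectral gap at least $1/(c_2n)$, with $c_2=c_2(K,\mu)$.

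Let $V_r=\mathbb EW_r^2$. Let $\pi_r$ be the density, with respect to $\mathbb Q_{\theta_r}$, of the probability measure $\mathbb E[W_r^2;\,\tau^r\in\cdot\,]/V_r$. Write $\|\cdot\|_r$ for the norm of $L^2(\mathbb Q_{\theta_r})$, and put $\omega=1/(n^2\Theta)$. We claim that

$$\|\pi_r-1\|_r\le\omega\qquad(0\le r\le n\Theta). \tag{18}$$

This holds for $r=0$, where $\pi_0=1$. Suppose it holds for $r$, and put $w=e^{C_T/n}\in[1,e]$. We have $d\mathbb Q_{\theta_{r+1}}/d\mathbb Q_{\theta_r}=w/\mathbb E_{\theta_r}w$. By reversibility, $\pi_{r+1}=P_{\theta_{r+1}}^m\tilde\pi$, where

$$\tilde\pi=\frac{w\,\pi_r\,\mathbb E_{\theta_r}w}{\mathbb E_{\theta_r}[w^2\pi_r]}\le e^2\pi_r .$$

Thus $\|\tilde\pi-1\|_{r+1}^2\le e^5\|\pi_r\|_r^2\le2e^5$. The kernel is lazy, so $\|\pi_{r+1}-1\|_{r+1}\le18e^{-m/(c_2n)}$. This is at most $\omega$ if $c_0$ is large enough, which proves (18).

By (18),

$$\frac{V_{r+1}}{V_r}=\mathbb E_{\theta_r}[w^2\pi_r]\le(1+e^2\omega)\,\frac{\Phi(\theta_{r+2})}{\Phi(\theta_r)} .$$

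The product telescopes. Since $r\omega\le1$, $\Phi\ge1$ and $\Phi(\theta_{r+1})\le e\Phi(\theta_r)$, we get

$$V_r\lesssim\Phi(\theta_r)^2 . \tag{19}$$

Now let $r$ be admissible, and put $p=\mathbb E_{\theta_r}g_{\theta_r}$. By (5) and part (a), $p\gtrsim1/n$. Let $\zeta(\tau)=\mathbb E[\bar g^2\mid\tau^r=\tau]\in[0,1]$. We have $\operatorname{Var}_{\theta_r}g_{\theta_r}\le p$. The spectral bound on the variance of a stationary average therefore gives

$$\mathbb E_{\theta_r}\zeta\le p^2+\frac{2c_2n}{n^2}\,p\lesssim p^2 .$$

By (18), $\mathbb E_{\theta_r}[\pi_r\zeta]\le\mathbb E_{\theta_r}\zeta+\omega\lesssim p^2$. With (19) and (5),

$$\mathbb EY_n^2=e^{-2\theta_rk}\,V_r\,\mathbb E_{\theta_r}[\pi_r\zeta]\lesssim\chi(\theta_r)^2p^2=y_n^2 .$$

*Part (c).* A trial with the largest $r$ produces every $W_s$. By (19), each $W_s$ is an unbiased estimator of $\Phi(\theta_s)$ with bounded relative variance. Medians of means over $O(\log(n\Theta/\eta))$ trials thus give all the $\Phi(\theta_s)$ within a factor 2, with probability at least $1-\eta$. On that event, the minimizer of the estimated $\chi(\theta_s)$ is admissible. By (b), a median of means of fresh copies of $Y_n$ gives the final estimate. ∎

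Taking $f=C_T$ and $f_j=C_T-M^j_T$ in (17) gives $(\log\Phi)''\lesssim n$ on $[0,\Theta]$. The tilted measures therefore have no first-order phase transition in this range, on any network covered by the theorem.

The value of $\delta_0$ that comes from the proof is extremely small, and $c_0$ is extremely large. We do not claim that the numerical example of Giesecke and Shkolnik (2010) meets this threshold. The estimator is unbiased whether or not it does.

## 5 HARDNESS RESULTS

Fix $\mu\in(0,1)$ and a nondecreasing, nonconstant $C^3$ function $\varphi:[0,\infty)\to(0,\infty)$. Let $\mathcal M(\varphi,K,\delta)$ be the class of chains with $T=1$ and

$$\lambda_i(t,x)=a_i\,\varphi\Big(b_i+\sum_j\beta_{ij}x_j\Big)$$

that satisfy Conditions 1 and 2 with this matrix $\beta$. The inputs $a_i>0$, $b_i\in[0,K]$ and $\beta_{ij}\ge0$ are rational. Call a class *hard* if, for some $\eta>0$, approximating $y_n$ within a factor $e^{\eta n}$ on that class is NP-hard.

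If $\varphi$ is concave, Theorem 1 gives a polynomial-time scheme on $\mathcal M(\varphi,K,\delta_0(K,\mu))$ for every $K$. The next result is the converse.

**Theorem 2.** *(a) For every $\delta>0$ there is a $K$ such that $\mathcal M(\varphi,K,\delta)$ is hard.*

*(b) If $\varphi$ is not concave, there is a $K$ such that $\mathcal M(\varphi,K,\delta)$ is hard for every $\delta>0$.*

*Proof.* We use the following consequence of Berman and Karpinski (1999). There is a $g>0$ for which this problem is NP-hard: given an integer $w$ and a graph with $d$ vertices and maximum degree at most three, decide whether its maximum cut is at least $w$ or at most $w-gd$.

*Parameters.* Choose a rational $a_0>0$ such that $p=1-e^{-a_0\varphi(0)}<\mu$, and put $z=\mu(1-p)/((1-\mu)p)>1$. Choose rationals $b\ge0$ and $\varepsilon>0$ such that $\varphi'>0$ on $[b,b+\varepsilon]$. In case (a), take $\varepsilon\le\delta$. In case (b), arrange also that $\varphi''>0$ on this interval. This is possible just to the right of any point where $\varphi''>0$. For $y\in[0,1]$, define the increasing function

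$$\psi_a(y)=\log\big(z-(z-1)e^{-a\varphi(b+\varepsilon y)}\big).$$

Choose a rational $a_2>0$ with $a_2(\varphi')^2>\varphi''$ on $[b,b+\varepsilon]$. Then $\psi_{a_2}$ is strictly concave, so

$$\gamma=\psi_{a_2}(\tfrac12)-\tfrac12\big(\psi_{a_2}(0)+\psi_{a_2}(1)\big)>0 .$$

In case (b), $\psi_a/((z-1)a)\to\varphi(b+\varepsilon\,\cdot)$ in $C^2$ as $a\to0$. We can therefore choose a rational $a_1>0$ with $\psi_{a_1}''>0$, and then an integer $m$ with $m\min\psi''_{a_1}\ge\max|\psi''_{a_2}|$. In this case let $N=\lceil\varepsilon/\delta\rceil$. In case (a), let $a_1=1$, $m=0$ and $N=1$.

For a vertex $v$, put

$$c_v=m\big(\psi_{a_1}(1)-\psi_{a_1}(0)\big)+\tfrac12\deg(v)\big(\psi_{a_2}(1)-\psi_{a_2}(0)\big)\ge0 .$$

For $x\in\{0,1/N,\dots,1\}^d$, let

$$\Psi(x)=\sum_v\big[m\psi_{a_1}(x_v)-c_vx_v\big]+\sum_{\text{edges }uv}\psi_{a_2}\Big(\frac{x_u+x_v}2\Big).$$

The maximum of $\Psi$ is attained on $\{0,1\}^d$. In case (a) this is the whole domain, and in case (b) $\Psi$ is convex in each coordinate. On $\{0,1\}^d$ the linear terms cancel, and $\Psi(x)-\Psi(0)$ is $\gamma$ times the number of edges cut by $x$. Thus

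$$\max\Psi=\Psi(0)+\gamma\cdot\mathrm{maxcut}. \tag{20}$$

*The core.* Let $A\ge2$ be an integer. The core of the chain has three kinds of components.

- Each vertex $v$ has $N$ *sources*, with a constant rate in $[e^{-Ac_v}/2,\,e^{-Ac_v}]$. Let $x_v(t)$ be the fraction of them that have failed by time $t$.
- Each vertex $v$ has $mAN$ *targets*, with rate $a_1\varphi(b+\varepsilon x_v(t))$.
- Each edge $uv$ has $AN$ *targets*, with rate $a_2\varphi(b+\varepsilon(x_u(t)+x_v(t))/2)$.

Let $n_0=O(AdN)$ be the size of the core, and let $X$ be the number of its components that fail by time 1. From here on, implied constants depend only on $\mu$, $\varphi$ and the parameters $a_0,a_1,a_2,b,\varepsilon,m$. We claim that

$$\log\mathbb Ez^X=AN\max\Psi+O(dN\log A). \tag{21}$$

Given the paths of the sources, the targets are independent. A target with rate $a\varphi(b+\varepsilon y(t))$ contributes a factor to the conditional expectation of $z^X$. By monotonicity, the logarithm of this factor lies between $\psi_a(y(1/A))-O(1/A)$ and $\psi_a(y(1))$.

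A given set of sources, with fractions $x$, fails with probability at most $\exp(-AN\sum_vc_vx_v)$. Summing over all such sets gives

$$\mathbb Ez^X\le(1+z)^{dN}\exp(AN\max\Psi).$$

Conversely, take a maximizer $x\in\{0,1\}^d$. With probability at least $(4A)^{-dN}\exp(-AN\sum_vc_vx_v)$, all sources of the vertices with $x_v=1$ fail by time $1/A$. Restricting to this event proves the lower bound in (21).

*The reservoir.* Add $n_1=\ell n_0$ isolated components with rate $a_0\varphi(0)$, where $\ell$ is a large integer, and let $n=n_0+n_1$. Their failure count $X'$ is binomial with parameters $n_1$ and $p$. Let

$$I(y)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p},$$

so that $I'(\mu)=\log z$. For large $\ell$ and $0\le x\le n_0$, the ratio $(k-x)/n_1$ stays in a fixed compact subinterval of $(p,1)$. Stirling's formula and a Taylor expansion at $\mu$ give

$$\log\mathbb P(X'\ge k-x)=-n_1I(\mu)+(x-\mu n_0)\log z+O(n_0/\ell+\log n).$$

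Average the corresponding probabilities over $x=X$. By (20) and (21),

$$\log y_n=AN\gamma\cdot\mathrm{maxcut}+\Lambda+O\big(dN\log A+AdN/\ell+\log n\big), \tag{22}$$

where $\Lambda=AN\Psi(0)-n_1I(\mu)-\mu n_0\log z$. The term $\Lambda$ is a fixed linear combination of the numbers of vertices and edges.

Choose $A$ and $\ell$ so large that the error in (22) is at most $AN\gamma gd/4$ for all large $d$. This choice does not depend on $N$. Since $n=O(A\ell dN)$, an approximation of $\log y_n$ within $\eta n$ decides the cut problem when $\eta$ is small enough. The margin is linear in $d$, so the finitely many real coefficients in the decision rule can be replaced by fixed rationals.

Finally, the entries of $\beta$ are at most $\varepsilon/N\le\delta$. Its row sums are at most $\varepsilon$, and its column sums are at most $\varepsilon A(m+3/2)$. The coefficients $a_i$ and $b_i$ take finitely many values, none of which depends on $N$ or $d$. Hence Condition 1 holds with a $K$ that is independent of $N$ and $d$. In case (b), only $N$ depends on $\delta$. ∎

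Part (a) applies to the linear model (2), and part (b) applies to exponential contagion, $\varphi(x)=e^x$. Both are worst-case statements over networks, so they are consistent with the efficient schemes known for homogeneous pools.

## REFERENCES

Anari, N., F. Koehler, and T.-D. Vuong. 2024. Trickle-down in localization schemes and applications. arXiv:2407.16104.

Bakry, D., and M. Émery. 1985. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, Lecture Notes in Mathematics 1123, 177–206. Springer.

Berman, P., and M. Karpinski. 1999. On some tighter inapproximability results. In *Automata, Languages and Programming*, Lecture Notes in Computer Science 1644, 200–209. Springer.

Bezemek, Z., and M. Heldman. 2022. Importance sampling for the empirical measure of weakly interacting diffusions. arXiv:2210.08591.

Carmona, R., and S. Crépey. 2010. Particle methods for the estimation of credit portfolio loss distributions. *International Journal of Theoretical and Applied Finance* 13:577–602.

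Chen, X., Z. Chen, Z. Chen, Y. Yin, and X. Zhang. 2025. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

Deng, S., K. Giesecke, and T. L. Lai. 2012. Sequential importance sampling and resampling for dynamic portfolio credit risk. *Operations Research* 60:78–91.

Djehiche, B., H. Hult, and P. Nyquist. 2016. Importance sampling for a Markovian intensity model with applications to credit risk. arXiv:1610.06501.

Giesecke, K., H. Kakavand, M. Mousavi, and H. Takada. 2010. Exact and efficient simulation of correlated defaults. *SIAM Journal on Financial Mathematics* 1:868–896.

Giesecke, K., and A. D. Shkolnik. 2010. Importance sampling for indicator Markov chains. In *Proceedings of the 2010 Winter Simulation Conference*.

Jarzynski, C. 1997. Nonequilibrium equality for free energy differences. *Physical Review Letters* 78:2690–2693.

Neal, R. M. 2001. Annealed importance sampling. *Statistics and Computing* 11:125–139.

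Oppenheim, I. 2018. Local spectral expansion approach to high dimensional expanders, part I: Descent of spectral gaps. *Discrete & Computational Geometry* 59:293–330.

Sun, J., J. Moody, and T. Barthel. 2026. Rare-event sampling for stochastic dynamics in network systems using cluster updates. arXiv:2608.16171.
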